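# The Time Complexity of Maximum Margin Clustering, with and without Minimum Size Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum margin clustering asks for the hyperplane that splits $n$ unlabeled points into two groups while staying as far as possible from all of them. Many heuristics have been proposed for this criterion, but its complexity is poorly understood. In high dimension, the known bounds for exact algorithms are exponential in $n$, and the best ratio achievable in polynomial time has not been determined.

We determine the time needed for every approximation ratio. For any $r\in[1,n]$ and any dimension, we give a deterministic $r$-approximation that runs in time $2^{O((n/r)^{2/3})}$, up to a polynomial factor. The exponent is optimal under the Exponential Time Hypothesis (ETH). In particular, the problem can be solved **exactly in time $2^{O(n^{2/3})}$**, and under ETH the best polynomial-time ratio has order **$n/\log^{3/2}n$**.

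We also treat the case in which each group must have at least $L$ points. There the optimal exponent for exact algorithms is $n^{2/3}+\sqrt{nL}$, up to one logarithmic factor.

## 1 Introduction

Inter-group criteria judge a clustering by how well its groups are separated. The simplest is the minimum spacing, the smallest distance between points of different groups, which `single-linkage` maximizes. If we measure instead the distance between the convex hulls of two groups, we obtain *maximum margin clustering* (MMC), the unsupervised support vector machine of Xu et al. [2004].

Karnin et al. [2012] began the theoretical study of MMC by reducing it to the furthest hyperplane problem (FHP), in which the hyperplane must contain the origin. They gave exponential-time exact algorithms and left open how well the margin can be approximated efficiently. We settle the complexity of both exact and approximate MMC.

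Our starting point is the work of Laber and Murtinho [2023] on spacing under minimum size constraints. They use the fact that a clustering with spacing above $\gamma$ cannot split a group that `single-linkage` forms at threshold $\gamma$. Such groups are therefore indivisible pieces, and both their algorithms and their hardness proofs assign these pieces to clusters. They also document that `single-linkage` tends to cut off tiny groups while chaining the other points together.

We apply these ideas to the projections of the data. If no projection lets `single-linkage` cut off a group with large spacing, then every protruding point is tied to the rest by a long chain. Each chain uses many points, so the data can protrude in only a few directions. This makes the search space small. For the lower bounds, we build chains that act as indivisible pieces and whose assignment encodes a formula.

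**Our Results.** We write $O^*$ to hide factors polynomial in the input length. All algorithms are deterministic and all lower bounds assume ETH.

| Task | Algorithm | Impossible |
|---|---|---|
| Exact | time $O^*(2^{O(n^{2/3})})$ | time $O^*(2^{o(n^{2/3})})$ |
| Ratio $r$ | time $O^*(2^{O((n/r)^{2/3})})$ | time $O^*(2^{o((n/r)^{2/3})})$ |
| Polynomial time | ratio $cn/\log^{3/2}n$, any fixed $c>0$ | ratio $o(n/\log^{3/2}n)$ |
| Exact with minimum size $L$, where $t=n^{2/3}+\sqrt{nL}$ | time $O^*(2^{O(t\log(2+n/t))})$ | time $O^*(2^{o(t)})$ |

The first three rows are Theorems 3.3 and 3.4. The last row is Theorems 4.3 and 4.4. It shows that the constrained problem is subexponential whenever $L=o(n)$ and needs exponential time when $L=\Omega(n)$.

**Related Work.** Most work on MMC concerns relaxations and local search, usually with a constraint that keeps the groups from being too small [Xu et al., 2004; Zhang et al., 2007].

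The closest work is that of Karnin et al. [2012]. For points in the unit ball of $\mathbb R^d$ with optimal margin $\theta$, they give exact algorithms with running times $n^{O(d)}$, $O^*((1/\theta)^{O(d)})$ and $n^{O(1/\theta^2)}$. None of these bounds is subexponential in $n$ in general. They also give an algorithm that may ignore a fraction of the points, rule out an approximation scheme for FHP, and ask whether FHP has a constant-factor approximation. A negative answer is a by-product of our reduction. Our focus is on the tight bounds for MMC, which cannot be reached through FHP because FHP needs time $2^{\Omega(n)}$ (Appendix B). For comparison, a ratio of $n-1$ for MMC is immediate: project onto a diameter and cut the largest gap.

Bruna et al. [2021] give cryptographic evidence that hidden directions with gaps are hard to find. Khanna et al. [2026] prove that it is NP-hard to find a balanced halfspace that separates few of a given list of pairs. Our chains play a role similar to their pairs.

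We borrow several tools. Approximating a set at geometrically decreasing scales goes back to Dudley [1967]. Using the perceptron argument of Novikoff [1962] to count linear functions follows Zhang [2002]. Section 4 uses the optimal designs of Kiefer and Wolfowitz [1960], and the device from discrepancy theory of moving orthogonally to endangered constraints [Beck and Fiala, 1981; Lovett and Meka, 2015].

**Potential Applications.** MMC is often used with kernels, where the dimension is effectively $n$. The dimension enters only the polynomial factor of our running times, so they remain subexponential in this regime. The lower bounds limit what any polynomial-time relaxation or local search can guarantee without assumptions on the data.

## 2 Preliminaries

Let $\mathcal X$ be a multiset of $n$ points of $\mathbb Q^d$, not all equal. For $1\le L\le n/2$, a $(2,L)$-*clustering* is a partition of $\mathcal X$ into two groups with at least $L$ points each. Its *margin* is half the distance between the convex hulls of the groups. Equivalently, the margin is at least $\theta>0$ if there are a unit vector $w$ and a number $b$ with $\langle w,x\rangle\ge b+\theta$ on one group and $\langle w,x\rangle\le b-\theta$ on the other. The squared margin of a given clustering can be computed exactly in polynomial time by convex quadratic programming [Kozlov et al., 1980].

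Let $\mathrm{OPT}_L$ be the largest margin of a $(2,L)$-clustering, and let $\mathrm{OPT}=\mathrm{OPT}_1$. An $r$-approximation returns a clustering with margin at least $\mathrm{OPT}/r$.

**Single-Linkage.** For $w\neq0$, sort the numbers $\langle w,x\rangle/\|w\|$, $x\in\mathcal X$, and let $\mathrm{gap}(w)$ be the largest difference between consecutive ones. On these numbers, `single-linkage` forms two groups by cutting at that difference. We call this clustering $\mathrm{SL}(w)$. Its margin is at least $\mathrm{gap}(w)/2$. If $\Delta$ is the diameter of $\mathcal X$, taking $w$ along a diameter gives the lower bound in

$$\frac{\Delta}{2(n-1)}\le \mathrm{OPT}\le\frac\Delta2. \tag{1}$$

We use the chaining effect in the following form.

**Lemma 2.1.** *Let $u$ be a unit vector with $\mathrm{gap}(u)\le\gamma$. Suppose that some point has $\langle u,x\rangle\le\alpha$ and some point has $\langle u,x\rangle\ge\beta>\alpha$. Then at least $(\beta-\alpha)/\gamma$ points have $\langle u,x\rangle>\alpha$.*

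*Proof.* If $N$ projections exceed $\alpha$, the largest is at most $\alpha+N\gamma$. ∎

The next lemma is the perceptron argument with a separate step size for each vector.

**Lemma 2.2.** *Let $\|w^*\|\le1$. Let $V$ be a finite family of vectors, and for each $v\in V$ let $\delta_v$ and $D_v\ge\|v\|$ be positive numbers. There are integers $z_v$ with*

$$\sum_{v\in V}|z_v|\,\frac{\delta_v^2}{D_v^2}\le1 \tag{2}$$

*such that $w=\sum_v z_v\delta_v v/D_v^2$ satisfies $\|w-w^*\|\le 1$ and $|\langle w-w^*,v\rangle|\le\delta_v$ for all $v\in V$.*

*Proof.* Start at $w=0$. While some $v$ has $|\langle w^*-w,v\rangle|>\delta_v$, add $\pm\delta_vv/D_v^2$ to $w$, using the sign of this inner product. The step decreases $\|w^*-w\|^2$ by at least $2\delta_v^2/D_v^2-\delta_v^2/D_v^2=\delta_v^2/D_v^2$. Since $\|w^*-w\|^2$ starts at no more than 1, the process stops and (2) holds. ∎

In the lower bounds, $r=r(n)$ and $L=L(n)$ are computable in time polynomial in $n$. We call a function $t(n)$ *regular* if $t(n)=\omega(\log n)$ and $t(n+1)=O(t(n))$.

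## 3 Relating chaining and margin

In this section there is no size constraint.

### 3.1 The decomposition

Algorithm 1 grows a convex set $K_j$ toward the data, one scale at a time. It runs `single-linkage` in each direction in which it is about to grow. Either one of these runs finds a large gap, or few directions are needed. The algorithm assumes that $\Delta\le4n$.

> **Algorithm 1** `Decompose`$(\mathcal X;\gamma)$
>
> Fix $x_0\in\mathcal X$. Let $K_0=\{x_0\}$ and $D_j=4n\,(0.95)^j$. Let $J$ be the first index with $D_J\le1/4$.
>
> For $j=0,\dots,J-1$:
> 1. For each $x\in\mathcal X$, let $\pi(x)$ be its nearest point in $K_j$, and let $\bar x=x-\pi(x)$.
> 2. Among the points with $\|\bar x\|>0.95D_j$, choose a maximal set $Y_j$ such that $\|\bar y-\bar y'\|>0.9D_j$ for all distinct $y,y'\in Y_j$.
> 3. If $\mathrm{gap}(\bar y)>\gamma$ for some $y\in Y_j$, return $\mathrm{SL}(\bar y)$.
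> 4. Form $V_j$ from the vectors $\bar y$, $y\in Y_j$, by rounding each coordinate toward zero to a multiple of $D_j/(20d)$.
> 5. Let $K_{j+1}$ be the Minkowski sum $K_j+\mathrm{conv}(V_j\cup\{0\})$.
>
> Return $V_0,\dots,V_{J-1}$.

Step 1 is a convex quadratic program in the coefficients of the convex combinations, and the rounding in step 4 keeps all bit lengths polynomial. Since $J=O(\log n)$, the algorithm runs in polynomial time.

**Lemma 3.1.** *Suppose that Algorithm 1 returns $V_0,\dots,V_{J-1}$. Then the vectors of $V_j$ have norm at most $D_j$, and*

$$|V_j|\le 20n\gamma/D_j .$$

*Moreover, every $x\in\mathcal X$ can be written as $x=x_0+\sum_{j<J}v_j+e$, with $v_j\in\mathrm{conv}(V_j\cup\{0\})$ and $\|e\|\le1/4$.*

*Proof.* We first show by induction that every point is within $D_j$ of $K_j$. This holds for $j=0$. A point with $\|\bar x\|\le0.95D_j$ is within $D_{j+1}$ of $K_j\subseteq K_{j+1}$. For any other point, the maximality of $Y_j$ gives $y\in Y_j$ with $\|\bar x-\bar y\|\le0.9D_j$. The rounding $v$ of $\bar y$ satisfies $\|v-\bar y\|\le0.05D_j$. So $x$ is within $D_{j+1}$ of $\pi(x)+v\in K_{j+1}$.

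The case $j=J$ gives the representation of $x$. The norm bound also follows, because rounding toward zero does not increase norms.

It remains to bound $|Y_j|$. Write $D=D_j$. For $y\in Y_j$, let $u=\bar y/\|\bar y\|$ and $\alpha=\langle u,\pi(y)\rangle$. Since $\pi(y)$ is the nearest point to $y$ in a convex set, $\langle u,p\rangle\le\alpha$ for all $p\in K_j$. Define the *chain* of $y$ as

$$\{x\in\mathcal X:\ \langle u,x\rangle>\alpha+0.9D\}.$$

We have $\langle u,x_0\rangle\le\alpha$, $\langle u,y\rangle>\alpha+0.95D$ and $\mathrm{gap}(u)\le\gamma$. By Lemma 2.1, the chain has at least $D/(20\gamma)$ points.

A point $x$ of the chain satisfies $\langle u,\bar x\rangle=\langle u,x\rangle-\langle u,\pi(x)\rangle>0.9D$. Using $\|\bar x\|\le D$ and $0.95D<\|\bar y\|\le D$, we get

$$\|\bar x-\bar y\|^2\le D^2+\|\bar y\|^2-1.8D\|\bar y\|\le0.2D^2<(0.45D)^2 .$$

By step 2, the chains of distinct points of $Y_j$ are therefore disjoint. Hence $|Y_j|\cdot D/(20\gamma)\le n$. ∎

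### 3.2 The search

Fix a rational $r\in[1,n]$, and set

$$t=(n/r)^{2/3},\qquad\gamma=4/r,\qquad\rho_j=D_j/\sqrt t .$$

The bound of Lemma 3.1 becomes $|V_j|\le80t/\rho_j$. Let $\delta_j$ be the largest power of two that does not exceed $\min\{\rho_j,1/\rho_j\}^{1/4}/320$. The $\rho_j$ form a geometric sequence, so

$$\sum_j\delta_j\le\frac{2}{320\,(1-0.95^{1/4})}<\frac12. \tag{3}$$

Let $V$ be the disjoint union of the $V_j$. For $v\in V_j$, put $D_v=D_j$ and $\delta_v=\delta_j$.

> **Algorithm 2** `MaxMargin`$(\mathcal X;r)$
>
> For each power of two $\theta\in[\Delta/(4n),\,\Delta/2]$:
> 1. Run `Decompose`$(\mathcal X/\theta;\,4/r)$. If it returns a clustering, record it and go to the next $\theta$.
> 2. Otherwise, for each integer vector $z$ that satisfies (2), sort the points along $w=\sum_vz_v\delta_vv/D_v^2$. Record the $n-1$ splits of this order into a prefix and a suffix.
>
> Return the recorded clustering with the largest margin.

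**Lemma 3.2.** *In step 2, the number of integer vectors that satisfy (2) is $2^{O(t)}$.*

*Proof.* Put $c_v=\delta_v^2/D_v^2$. The number is at most

$$\sum_{z\in\mathbb Z^V}e^{t(1-\sum_vc_v|z_v|)}=e^t\prod_v\Big(1+\frac2{e^{tc_v}-1}\Big)\le e^t\prod_v\Big(1+\frac2{tc_v}\Big).$$

For $v\in V_j$ we have $tc_v=\delta_j^2/\rho_j^2$. So the logarithm of the number is at most

$$t+80t\sum_j\frac1{\rho_j}\ln\Big(1+\frac{2\rho_j^2}{\delta_j^2}\Big).$$

If $\rho_j\le1$, then $\rho_j^2/\delta_j^2=O(\rho_j^{3/2})$, and the $j$-th term is $O(\rho_j^{1/2})$. If $\rho_j>1$, then $\rho_j^2/\delta_j^2=O(\rho_j^{5/2})$, and the term is $O((1+\ln\rho_j)/\rho_j)$. Both kinds of terms sum to $O(1)$ along a geometric sequence with ratio $0.95$. ∎

We can now prove our main theorem.

**Theorem 3.3.** *Algorithm 2 is an $r$-approximation for MMC and runs in time $O^*(2^{O((n/r)^{2/3})})$. In particular, MMC can be solved exactly in time $O^*(2^{O(n^{2/3})})$. For every fixed $c>0$, it can be approximated within $\max\{1,\,cn/\log^{3/2}n\}$ in polynomial time.*

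*Proof.* There are $O(\log n)$ values of $\theta$. For each of them the scaled diameter is at most $4n$, so Lemmas 3.1 and 3.2 apply. The vectors $z$ can be listed coordinate by coordinate with polynomial overhead, since a prefix that satisfies (2) can be completed with zeros. This gives the running time.

By (1), one value of $\theta$ makes $1\le\mathrm{OPT}\le2$ after scaling. Consider that value. If `Decompose` returns a clustering, its margin exceeds $2/r\ge\mathrm{OPT}/r$.

Otherwise, let $(C_1,C_2)$ be an optimal clustering. It has a unit normal $w^*$ with $\langle w^*,x-x'\rangle\ge2$ for all $x\in C_1$ and $x'\in C_2$. The algorithm examines the vector $w$ that Lemma 2.2 provides for $w^*$. By Lemma 3.1 and (3), every $x\in\mathcal X$ satisfies

$$|\langle w-w^*,x-x_0\rangle|\le\sum_j\delta_j+\frac14\|w-w^*\|\le\frac34 .$$

Hence $\langle w,x-x'\rangle\ge1/2$ for all $x\in C_1$ and $x'\in C_2$. So $(C_1,C_2)$ is among the recorded splits. ∎

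This trade-off cannot be improved. The proof is in Appendix B.

**Theorem 3.4.** *Assume ETH.*

*(a) If $t=(n/r)^{2/3}$ is regular, no $r$-approximation for MMC runs in time $O^*(2^{o(t)})$.*

*(b) No polynomial-time algorithm for MMC has ratio $o(n/\log^{3/2}n)$.*

*Both statements hold even if the algorithm may return groups of any size and is compared only with $\mathrm{OPT}_{\lfloor n/2\rfloor}$.*

The last sentence marks a difference between margin and spacing. Laber and Murtinho [2023] match the optimal constrained spacing in polynomial time after relaxing $L$ to $(1-\epsilon)L$. For the margin, even dropping the constraint altogether does not allow this.

## 4 Ruling out small groups

We now require $L$ points in each group, with no relaxation. Throughout this section,

$$t=n^{2/3}+\sqrt{nL}.$$

If $\mathrm{OPT}_L=0$, every $(2,L)$-clustering is optimal. For the analysis we may therefore scale the points so that $\mathrm{OPT}_L=1$.

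The argument of Section 3 no longer applies, because a large gap is useless when it cuts off fewer than $L$ points. We will instead combine several small groups, lying in orthogonal directions, into one group that is large enough.

We first define an effective dimension. Choose a probability vector $p$ on $\mathcal X$ that maximizes $\ln\det A$, where $A=I+\sum_xp_x\,xx^\top$. The partial derivative with respect to $p_x$ is $x^\top A^{-1}x$. So optimality gives, for every $x\in\mathcal X$,

$$x^\top A^{-1}x\le\kappa,\qquad\text{where }\ \kappa:=\sum_yp_y\,y^\top A^{-1}y=\mathrm{tr}(I-A^{-1}). \tag{4}$$

The matrix $A-I$ is nonzero and has rank at most $n$, so $0<\kappa\le n$.

**Lemma 4.1.** $\kappa=O(t)$.

*Proof.* Let $\mu=4n/\kappa\ge4$. It suffices to prove $\kappa\le C(\mu L+\mu^2)$ for an absolute constant $C$, since this implies $\kappa^2=O(nL)$ or $\kappa^3=O(n^2)$. Suppose the inequality fails for a large $C$.

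*Normalization.* We work with the points $\hat x=A^{-1/2}x/\sqrt\kappa$, which have norm at most 1. They have three properties.

- **(P1)** If $\dim U\le\kappa/2$, then $\langle u,\hat x\rangle>1/2$ for some point $\hat x$ and some unit vector $u\perp U$. Indeed, $\sum_xp_x\hat x\hat x^\top$ has trace 1 and eigenvalues at most $1/\kappa$. So the $p$-average of the squared distances to $U$ is at least $1/2$.
- **(P2)** There is a subspace $U_0$ with $\dim U_0\le\kappa/4$ such that $\sum_x\langle w,\hat x\rangle^2\le\mu\|w\|^2$ for all $w\perp U_0$. Indeed, $\sum_x\hat x\hat x^\top$ has trace at most $n$, and we take the span of its eigenvectors with eigenvalue above $\mu$.
- **(P3)** If a hyperplane $\langle w,\cdot\rangle=b$ splits the points and $|\langle w,\hat x\rangle-b|\ge\gamma$ for all $x$, then the induced clustering of $\mathcal X$ has margin at least $\gamma\sqrt\kappa/\|w\|$. This holds because $\|A^{-1/2}w\|\le\|w\|$.

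*Parameters.* Let $\ell=\lceil\log_2(16\mu)\rceil$. For $0\le i<\ell$, put

$$\eta_i=\frac{\max\{2^{-i/4},\,2^{-(\ell-i)/4}\}}{64},\qquad q_i=\Big\lceil\frac L{2^i}\Big\rceil,\qquad\gamma_i=\frac{\eta_i}{2^{i+6}} .$$

Let $a_\ell=1/4$ and $a_i=a_{i+1}+\eta_i$. Since $\sum_i\eta_i\le1/4$, every $a_i$ lies in $[1/4,1/2]$.

The first term in the maximum gives $q_i/\eta_i^2\le2^{12}(2^{-i/2}L+2^{i/2})$, and these bounds sum to $O(L+\mu)$. The second term gives $2q_i/\gamma_i^2\le2^{25}(2^\ell L+4^\ell)=O(\mu L+\mu^2)$. For large $C$, our assumption therefore implies

$$\sum_{i<\ell}\frac{129\mu q_i}{\eta_i^2}\le\frac\kappa4\qquad\text{and}\qquad\frac{2q_i}{\gamma_i^2}<\kappa\ \text{ for all }i. \tag{5}$$

Call a subspace $U$ *$i$-thin* if, for every unit vector $u\perp U$, fewer than $2^i$ points have $\langle u,\hat x\rangle>a_i$. Enlarging $U$ preserves this property. By (P2), $U_0$ is $\ell$-thin.

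We claim that an $(i+1)$-thin subspace $U\supseteq U_0$ can be made $i$-thin by adding at most $129\mu q_i/\eta_i^2$ dimensions. By (5), applying the claim for $i=\ell-1,\dots,0$ yields a $0$-thin subspace of dimension at most $\kappa/2$. This contradicts (P1), so it only remains to prove the claim.

*Proof of the claim.* Drop the index from $\eta_i,q_i,\gamma_i$, and put $a=a_{i+1}$ and $b=a+\eta/2$. Starting from $w=0$, we update $w$ and enlarge $U$. Call $\langle w,\hat x\rangle$ the *value* of $\hat x$. We maintain two invariants:

1. Every point outside $U$ has value in $[-\eta/8,\eta/8]$.
2. No point has value in $(b-\gamma,b+\gamma)$.

While $U$ is not $i$-thin and fewer than $q$ steps have been made, make the following step. Take a unit vector $u\perp U$ for which at least $2^i$ points have $\langle u,\hat x\rangle>a+\eta$. Replace $w$ by $w+\tau u$, where $\tau\in[1,1+\eta/4]$ is chosen to preserve invariant 2. Such a $\tau$ exists, for the following reasons.

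- Points in $U$ keep their values.
- A point outside $U$ with $\langle u,\hat x\rangle\le a$ gets a value of at most $\eta/8+(1+\eta/4)a\le a+\eta/4\le b-\gamma$.
- Fewer than $2^{i+1}$ points remain, since $U$ is $(i+1)$-thin. Each has $\langle u,\hat x\rangle>1/4$, so it excludes an interval of $\tau$ of length less than $8\gamma$. The total excluded length is less than $2^{i+4}\gamma=\eta/4$.

To finish the step, enlarge $U$ by $u$ and by all points whose value exceeds $\eta/8$ in absolute value. This restores invariant 1, and the values of these points stay fixed in later steps.

In each step, the points with $\langle u,\hat x\rangle>a+\eta$ start outside $U$ and reach a value above $a+7\eta/8>b$. So each step moves at least $2^i$ new points above $b$, where they remain.

The chosen directions are orthonormal and orthogonal to $U_0$. Hence $\|w\|^2\le2q$ at the end. By (P2), at most $128\mu q/\eta^2$ points end with absolute value above $\eta/8$. These include all the points that were added to $U$, so $\dim U$ grew by at most $q+128\mu q/\eta^2\le129\mu q/\eta^2$.

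Suppose that $q$ steps were made. Then the number of points above $b$ is at least $L$ and, by (5), at most $\kappa/4\le n-L$. By (P3) and (5), we have a $(2,L)$-clustering with margin at least $\gamma\sqrt{\kappa/(2q)}>1$, which is impossible. So the process stopped because $U$ became $i$-thin. ∎

Small effective dimension gives the optimal clustering a short description.

**Lemma 4.2.** *Every optimal $(2,L)$-clustering is strictly separated by a hyperplane whose normal lies in the span of at most $5\lceil4\kappa\rceil$ points of $\mathcal X$.*

*Proof.* Let $m=\lceil4\kappa\rceil$. Choose $x_1,\dots,x_m\in\mathcal X$, with repetitions allowed, to maximize $\det B$, where $B=I+\frac1m\sum_jx_jx_j^\top$. Let $U$ be their span. We first show that every point is within $\sqrt m$ of $U$.

The matrix $Q=I-B^{-1}$ satisfies $Q\preceq I$ and $Q\preceq B-I$. By (4),

$$\frac1m\sum_jx_j^\top B^{-1}x_j=\mathrm{tr}\,Q=\mathrm{tr}\big(Q(I-A^{-1})\big)+\mathrm{tr}(QA^{-1})\le\kappa+\mathrm{tr}\big((B-I)A^{-1}\big)\le2\kappa .$$

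So some $j$ has $x_j^\top B^{-1}x_j\le m/2$. For $B'=B-x_jx_j^\top/m$, this means $\det B\le2\det B'$. By the maximality of $\det B$, every $x\in\mathcal X$ satisfies

$$1+\frac{x^\top B'^{-1}x}{m}=\frac{\det(B'+xx^\top/m)}{\det B'}\le2 .$$

Since $B'$ acts as the identity on $U^\perp$, the component $x^\perp$ of $x$ in $U^\perp$ has $\|x^\perp\|^2\le x^\top B'^{-1}x\le m$.

Let $\langle w^*,\cdot\rangle=b$, with $\|w^*\|=1$, be the hyperplane of an optimal clustering. Apply Lemma 2.2 to the component of $w^*$ in $U^\perp$ and to the vectors $x^\perp$, with $D_v=\sqrt m$ and $\delta_v=1/2$. By (2), the result is a combination of at most $4m$ vectors $x^\perp$. Add to it the component of $w^*$ in $U$, and call the sum $w$.

Then $w$ lies in the span of at most $5m$ points, and $|\langle w-w^*,x\rangle|\le1/2$ for all $x\in\mathcal X$. As the margin is 1, the hyperplane $\langle w,\cdot\rangle=b$ induces the same clustering. ∎

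By Lemma 4.1, there is an absolute constant $C_0$ with $5\lceil4\kappa\rceil\le C_0t$.

> **Algorithm 3** `Constrained-MaxMargin`$(\mathcal X;L)$
>
> 1. Let $k=\min\{n,\lceil C_0t\rceil\}$.
> 2. For each set $S$ of $k$ points, list the clusterings that are strictly separated by a hyperplane with normal in $\mathrm{span}(S)$.
> 3. Return the listed $(2,L)$-clustering with the largest margin. If there is none, return any $(2,L)$-clustering.

**Theorem 4.3.** *Algorithm 3 returns a $(2,L)$-clustering of maximum margin in time $O^*(2^{O(t\log(2+n/t))})$. This is $O^*(2^{o(n)})$ whenever $L=o(n)$.*

*Proof.* Correctness follows from Lemmas 4.1 and 4.2.

Fix $S$. Halfspaces with normal in $\mathrm{span}(S)$ have VC dimension at most $k+1$, so they induce at most $\sum_{i\le k+1}\binom ni$ labelings [Sauer, 1972]. We list these with polynomial overhead by labeling one point at a time and testing each partial labeling by linear programming.

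Both this sum and the number of sets $S$ are $2^{O(t\log(2+n/t))}$. If $L=o(n)$, then $t=o(n)$, and the exponent is $o(n)$. ∎

The exponent is optimal up to the factor $\log(2+n/t)$. The proof is in Appendix B.

**Theorem 4.4.** *Assume ETH. If $t=n^{2/3}+\sqrt{nL}$ is regular, no algorithm finds a $(2,L)$-clustering of maximum margin in time $O^*(2^{o(t)})$.*

## 5 Final Remarks

Under ETH, we have determined the time needed to approximate MMC within a given ratio, up to a constant in the exponent. The result covers the whole range from exact solution to polynomial time. We have also shown how the exact complexity rises to exponential as the minimum group size grows.

The contribution is theoretical. The constants in our exponents are large, and we do not expect the algorithms to be practical as stated.

Two questions remain for the constrained problem. One is whether the logarithmic factor between Theorems 4.3 and 4.4 can be removed. The other is to find the full trade-off between time and ratio for each $L$. It would also be interesting to treat more than two groups.

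## A The reduction

We reduce from NAE-3SAT, in which a clause is satisfied when its three literals are not all equal. A literal may be repeated within a clause. Let the formula have $N$ variables, and let $s$ be the number of variables plus the number of clauses. We assume that every variable occurs in at most three clauses.

Under ETH there is $\delta_0>0$ such that this problem has no $O(2^{\delta_0s})$-time algorithm. The corresponding statement for 3SAT follows from the sparsification lemma [Impagliazzo et al., 2001], and it transfers by two standard linear-size steps:

1. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by $\mathrm{NAE}(\ell_1,\ell_2,y)$ and $\mathrm{NAE}(\neg y,\ell_3,y_0)$. Here $y$ is new and $y_0$ is shared by all clauses.
2. Give each clause its own copies of its variables, and tie consecutive copies $x,x'$ by $\mathrm{NAE}(x,\neg x',\neg x')$.

**The points.** Let $n\ge48s$ and $M=\lfloor n/(48s)\rfloor$, so that $M\ge n/(96s)$. We work in $\mathbb R^{N+1}$ with basis $e_0,\dots,e_N$. Put $q=\lceil\sqrt N\rceil$ and $h=e_0/q$. The two literals of variable $j$ are represented by $e_j$ and $-e_j$. The *base segments* are the following segments and their negatives:

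- the one-point segments $[f,f]$, for $f\in\{h,e_1,\dots,e_N\}$;
- the *links* $[2f-f',\,2f+f']$, for $(f,f')=(h,e_j)$ and $(f,f')=(e_j,h)$, $1\le j\le N$;
- the segments $[v_1,\,v_1-(v_2+v_3)/2]$, for each clause and each of the three choices of a literal $v_1$ in it, where $v_2,v_3$ are the other two literals.

The *hook* of a base segment $[y,y']$ is the polygonal path $y\to12y\to12y'\to y'$. Its variables are those used to define the base segment.

Place $M+1$ equally spaced points, endpoints included, on each of the three sides of every hook. There are $2(3s+1)\le8s$ hooks with at most $6M$ points each, so we have placed at most $n$ points. Add copies of $h$ and $-h$ alternately until there are exactly $n$.

Every side has length at most 33. So `single-linkage` at threshold $33/M$ keeps each hook in one group, and the hooks are our indivisible pieces.

For a set $F$ of variables, an *$F$-hook* is a hook whose variables all lie in $F$. We always write a hyperplane as $\langle w,\cdot\rangle=b$ with $b\ge0$, and say that $x$ is *above* it if $\langle w,x\rangle>b$.

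**Proposition A.1.** *Suppose that a hyperplane meets no $F$-hook and that some $F$-hook has a point above it. Then $|\langle w,h\rangle|>b/6$, and $|w_j|>b/12$ for all $j\in F$. If $F$ contains all variables, the formula is satisfiable.*

*Proof.* The given hook is connected, so it lies entirely above the hyperplane. In particular, an endpoint $y$ of its base segment has $\langle w,y\rangle>b$. This endpoint is a combination of $h$ and the $e_j$, $j\in F$, whose coefficients have absolute values summing to at most 3. So one of these vectors, say $f_0$, has $|\langle w,f_0\rangle|>b/3$.

Consider a link $(f,f')$ whose variable is in $F$ and for which $|\langle w,f'\rangle|\ge b/12$. On one of the two sides $\pm12[2f-f',2f+f']$, the function $\langle w,\cdot\rangle$ ranges over the interval with endpoints

$$12\big(2|\langle w,f\rangle|\pm|\langle w,f'\rangle|\big).$$

The upper endpoint is at least $b$ and the interval avoids $b$. So the lower endpoint is positive, that is, $|\langle w,f\rangle|>|\langle w,f'\rangle|/2$.

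If $f_0\ne h$, apply this to $(h,f_0)$. In either case, $|\langle w,h\rangle|>b/6$. Applying it next to $(e_j,h)$ gives $|w_j|>b/12$ for all $j\in F$.

Now let $F$ contain all variables, and set variable $j$ to true when $w_j>0$. Suppose that a clause is violated. Then its three numbers $\langle w,v_i\rangle$ have a common sign $\epsilon$. Let $v_1$ give the smallest absolute value. Along the side $12\epsilon[v_1,\,v_1-(v_2+v_3)/2]$, the function $\langle w,\cdot\rangle$ goes from above $b$ to at most 0. So the hyperplane meets a hook, a contradiction. ∎

**Lemma A.2.** *Let $\theta_0=1/\sqrt{N+q^2}$, so that $\theta_0\ge1/\sqrt{5s}$.*

*(i) If the formula is satisfiable, then $\mathrm{OPT}_{\lfloor n/2\rfloor}\ge\theta_0$, and a hyperplane through the origin achieves this bound.*

*(ii) If it is unsatisfiable, then $\mathrm{OPT}\le17/M$.*

*(iii) If it is unsatisfiable, $M\ge25$ and $LM\ge3\cdot10^5s$, then $\mathrm{OPT}_L<\theta_0$.*

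*Proof.* (i) Take $b=0$, $w_0=q$, and $w_j=\pm1$ according to a satisfying assignment. Then $|\langle w,x\rangle|\ge1$ on the one-point segments and on the links. The same holds on the clause segments, because $\langle w,v_2+v_3\rangle/2$ equals $0$ or $-\langle w,v_1\rangle$.

Every point of a hook is a point of its base segment multiplied by a factor of at least 1. So the margin is at least $1/\|w\|=\theta_0$. By symmetry, the group sizes differ by at most one.

(ii) By Proposition A.1, a hyperplane with data points on both sides meets a hook. It is then within $33/(2M)$ of a data point.

(iii) Suppose that $\mathrm{OPT}_L\ge\theta_0$. Then there is a hyperplane with at least $L$ points above it such that

$$|\langle w,x\rangle-b|\ge1\ \text{ for all }x\in\mathcal X,\qquad\|w\|^2\le N+q^2\le5s .$$

In particular, $|\langle w,h\rangle|\le\sqrt2\le M/17$.

Let $F=\{j\ge 1:|w_j|\le M/17\}$. On an $F$-hook, the values of $\langle w,\cdot\rangle$ at consecutive data points differ by at most $33/17<2$. So the hyperplane meets no $F$-hook.

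At most $5s\cdot17^2/M^2$ variables lie outside $F$. Each belongs to at most 24 hooks, which together carry at most $144M$ points. So the hooks that are not $F$-hooks carry at most $208080\,s/M<L$ points. Some $F$-hook therefore has a point above the hyperplane, and Proposition A.1 gives $|\langle w,h\rangle|>b/6$.

It follows that one of $\pm12h$ is above the hyperplane. Its hook has no variables, so the corresponding data point $\pm h$ is above as well. Hence $b+1\le|\langle w,h\rangle|\le\sqrt2$, and $b<1$.

For each $j\ge1$, one of the data points $\pm e_j$ has value $|w_j|>b-1$, which forces $|w_j|\ge b+1$. Thus $\|w\|^2\ge(b+1)^2(N+q^2)$. This is possible only if $b=0$ and $|w_j|=1$ for all $j\ge1$. Then $F$ contains all variables, and the formula is satisfiable by Proposition A.1, a contradiction. ∎

## B Proofs of Theorems 3.4 and 4.4

The instance of Appendix A is built in time polynomial in $n$. Suppose that

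$$M>17r\sqrt{5s}. \tag{6}$$

By Lemma A.2(i) and (ii), a clustering with margin at least $\mathrm{OPT}_{\lfloor n/2\rfloor}/r$ then has margin above $17/M$ exactly when the formula is satisfiable. Since $M\ge n/(96s)$, there is an absolute constant $c_0>0$ such that $s\le c_0(n/r)^{2/3}$ implies both $n\ge48s$ and (6).

*Proof of Theorem 3.4.* (a) Given a formula of size $s$, take the least $n$ with $c_0t(n)\ge s$. Then (6) holds. Regularity gives $t(n)=O(s)$ and $n=2^{o(s)}$. An $r$-approximation running in time $O^*(2^{o(t)})$ would therefore decide the formula in time $2^{o(s)}$.

(b) Suppose that a polynomial-time algorithm has ratio $r=o(n/\log^{3/2}n)$. Fix $\delta>0$ and take $n=2^{\lceil\delta s\rceil}$. Then $r=o(n/s^{3/2})$, so (6) holds for large $s$. The formula is decided in time $2^{O(\delta s)}$, where the hidden constant does not depend on $\delta$. For small $\delta$, this contradicts ETH. ∎

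*Proof of Theorem 4.4.* Fix a small constant $c\le c_0/2$, and take the least $n$ with $c\,t(n)\ge s$. As before, $t(n)=O(s)$ and $n=2^{o(s)}$.

If $s\le2c\,n^{2/3}$, then (6) holds with $r=1$. Otherwise $s\le2c\sqrt{nL}\le 2cn$, which gives

$$M\ge\frac1{192c}\qquad\text{and}\qquad LM\ge\frac{nL}{96s}\ge\frac{s}{384c^2}.$$

For small $c$, the conditions of Lemma A.2(iii) then hold.

In both cases, $\mathrm{OPT}_L\ge\theta_0$ exactly when the formula is satisfiable. An exact algorithm running in time $O^*(2^{o(t)})$ would decide it in time $2^{o(s)}$. ∎

**Remark.** In these instances, a hyperplane through the origin that avoids all the points splits them evenly, so Lemma A.2 also applies to FHP. With $r$ constant in (6), it shows that FHP has no polynomial-time constant-factor approximation unless P = NP. With $M$ a large constant and $L=\lfloor n/2\rfloor$ in part (iii), it shows that exact FHP needs time $2^{\Omega(n)}$ under ETH.
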